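\documentclass[aps,prl,preprint]{revtex4}
\usepackage{amsmath,amssymb}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\Wy}{\mathbf{W}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\PP}{\mathrm{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sgn}{\mathop{\mathrm{sgn}}}
\newcommand{\goe}{g^{\mathrm{GOE}}}
\begin{document}

\title{Walkers with Short-Range Interactions, Schur Function, \\
and Gaussian Orthogonal Ensemble in the Unbound Phase}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We study a fixed number $n$ of identical random walkers on the integers,
interacting through bounded, translation-invariant, many-body weights of
finite range. The weights may be attractive or repulsive. The steps have
span one and a finite moment of order $\alpha$, where $\alpha>2$ and
$\alpha\ge n-1$. The system is called unbound if its partition function
grows subexponentially even when contacts receive a small extra reward.
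In the whole unbound phase we prove a local limit theorem that is uniform
in the initial and final positions. It contains the Schur function formula
of Katori and Tanemura. For every initial configuration from which the
walkers can separate, it gives Fisher's exponent $n(n-1)/4$ and the
eigenvalue law of the Gaussian orthogonal ensemble. Outside this phase,
both the exponent and that law fail for some $k\le n$ walkers and some
initial configuration. For friendly walkers with site rewards, the unbound
phase is exactly the interior of the delocalized region.
\\
PACS numbers: 05.40.-a, 05.50.+q, 02.50.Ey
\end{abstract}

\maketitle

Fisher proposed vicious walkers as a model of interfaces that cannot meet,
and found that $n$ of them survive for a time $t$ with probability of order
$t^{-n(n-1)/4}$ \cite{Fis84}. Katori and Tanemura \cite{KT01} expressed the
diffusion scaling limit through Schur functions. For walkers started near
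the origin they identified the final positions with the eigenvalues of the
Gaussian orthogonal ensemble (GOE), and they later proved convergence of
the whole paths \cite{KT03}. Eichelsbacher and K\"onig \cite{EK08} extended
the exponent and the GOE law to ordered walks with general steps. Denisov
and Wachtel \cite{DW10} showed that $n-1$ moments suffice for $n\ge4$, that
no moment of lower order does, and that any moment of order above two
suffices for $n=3$. Local theorems in cones \cite{DW15}, growing numbers of
walkers \cite{DFW24} and inhomogeneous chains \cite{AN26} have also been
studied. In these limit theorems a path is simply discarded when it
violates the constraint.

Much less is known when contacts are allowed and rewarded, as for friendly
walkers \cite{TK98}. The closing remark of \cite{KT01} suggests that its
results persist in the fully wetting phases of such models. Friendly
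walkers without rewards were enumerated asymptotically in \cite{KGV00}.
With rewards, Isozaki and Yoshida \cite{IY01} obtained the scaling limits
for $n=2$, and Tanemura and Yoshida \cite{TY03} studied the free energy and
the critical surface for general $n$. A different interacting system, that
of nonintersecting subcritical FK interfaces, was treated by D'Alimonte
\cite{DA23}.

In this Letter we extend the results of \cite{KT01} to the whole unbound
phase of a general short-range interaction, under the moment condition of
\cite{DW10}, and we show that they break down outside that phase. In
particular, we prove the suggestion of \cite{KT01} for any fixed number of
friendly walkers with site rewards, taking the fully wetting phase to be
the interior of the delocalized region. The attraction need not be small,
and no exact solvability is used.

The model is the following. Fix $n\ge2$ and put $p=n(n-1)/2$. Under
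$\PP_x$, let $S_t=(S^1_t,\dots,S^n_t)$ be independent walks started from
$x\in\Z^n$, whose steps $\xi^i_t$ are copies of an integer-valued variable
$\xi$. We assume that $\xi$ has span one, that is, the differences of its
possible values generate $\Z$, and that
\begin{equation}
\E|\xi|^\alpha<\infty\quad\text{for some $\alpha$ with $\alpha>2$ and
$\alpha\ge n-1$}.
\label{moment}
\end{equation}
Let $\mu$ and $\sigma^2$ be its mean and variance. For $x\in\R^n$ write
$x_{ij}=x_j-x_i$ and
\[
d(x)=\min_{i<j}|x_{ij}|,\quad r(x)=\max_{i<j}|x_{ij}|,\quad
\Delta(x)=\prod_{i<j}x_{ij},\quad H(x)=\prod_{i<j}(1+|x_{ij}|).
\]
Let $x^\uparrow$ be the increasing rearrangement of $x$, let $\Omega$ be
the set of weakly increasing points of $\Z^n$, and put
$\Wy=\{u\in\R^n:u_1<\dots<u_n\}$ and $\one=(1,\dots,1)$.

Fix an integer range $R\ge0$. Walkers $i$ and $j$ are {\it in contact}
during a step $x\to y$ if the closed interval with ends $x_{ij}$ and
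$y_{ij}$ meets $[-R,R]$. The connected components of this relation are
called clusters. The step receives the factor
\[
w(x,y)=\prod_{\text{clusters }I}w_{|I|}(x_I,y_I).
\]
Here $w_1=1$. For $k\ge2$, $w_k$ is any bounded nonnegative function on
$\Z^k\times\Z^k$ that is invariant under relabelling the walkers and under
adding one integer to all $2k$ arguments. Let $L_t$ be the number of steps
up to time $t$ in which some pair is in contact. For $y\in\Omega$ put
\[
W_t=\prod_{s=1}^tw(S_{s-1},S_s),\qquad Z_t(x)=\E_xW_t,\qquad
Z_t(x,y)=\E_x[W_t;S^\uparrow_t=y].
\]
The same factors define a system of $k\le n$ walkers, with partition
function $Z^{(k)}_t$. The {\it weight} of a path is its probability times
$W_t$. We call $x$ {\it separable} if some path of positive weight,
possibly of length zero, leads from $x$ to $\{d>R\}$. Ordered walks are the
case $R=0$, $w_2=\dots=w_n=0$. The vicious walkers of \cite{KT01} are then
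$2S_t-t\one$, with $\xi$ uniform on $\{0,1\}$.

Let $\varphi$ be the standard normal density, and for $v\in\overline\Wy$
define
\[
{\cal K}(u,v)=\frac{\det_{1\le i,j\le n}\varphi(v_i-u_j)}{\Delta(u)},
\qquad {\cal N}(u)=\int_\Wy{\cal K}(u,v)\,dv.
\]
Both extend continuously to all $u\in\R^n$. The ordered GOE eigenvalues
have the density
\[
\goe(v)=\frac{\Delta(v)\,e^{-|v|^2/2}}{2^{n/2}\prod_{i=1}^n\Gamma(i/2)}.
\]
We use the scaled variables $a=\sigma\sqrt t$, $\hat x=x/a$,
$\hat y=(y-\mu t\one)/a$ and $\hat S_t=(S^\uparrow_t-\mu t\one)/a$.
Constants $c,C>0$ may depend on the model, and $f\asymp g$ means
$cg\le f\le Cg$. Our main result is the following.

\medskip
\noindent{\bf Theorem.} {\it {\rm(A)} For the model above, the following
two conditions are equivalent.

{\rm(i)} There is $\epsilon>0$ such that
$\limsup_{t\to\infty}t^{-1}\log\E_x[W_te^{\epsilon L_t}]\le0$ for every
$x\in\Z^n$.

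{\rm(ii)} $\inf_tZ_t^{(k)}(x)=0$ for every $2\le k\le n$ and every
$x\in\Z^k$.

\noindent When they hold, we call the system {\rm unbound}.

{\rm(B)} Let the system be unbound. Then
$V(x)=\lim_{t\to\infty}\E_x[W_t|\Delta(S_t)|]$ exists, it is positive
exactly when $x$ is separable, and for some $\gamma>0$
\begin{equation}
\big|V(x)-|\Delta(x)|\big|\le CH(x)(1+d(x))^{-\gamma}.
\label{Vbound}
\end{equation}
As $t\to\infty$, uniformly in all $x,y\in\Omega$,
\begin{align}
a^{p+n}Z_t(x,y)&=V(x)\,{\cal K}(\hat x,\hat y)+o(1)H(x),\label{local}\\
a^{p}Z_t(x)&=V(x)\,{\cal N}(\hat x)+o(1)H(x).\label{total}
\end{align}
If $x$ is fixed and separable, or if $|x|=o(\sqrt t)$ and $d(x)>R$, then
\begin{equation}
Z_t(x)\sim\frac{V(x)}{a^p}\prod_{i=1}^n\frac{\Gamma(i/2)}{\sqrt\pi\,(i-1)!},
\qquad
\sup_{y\in\Omega}\left|a^n\frac{Z_t(x,y)}{Z_t(x)}-\goe(\hat y)\right|\to0.
\label{GOE}
\end{equation}

{\rm(C)} If the system is not unbound, there are $2\le k\le n$ and
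$b\in\Z^k$ such that $\inf_tZ_t^{(k)}(b)>0$, and such that for these $k$
walkers the law of $\hat S_t$ under $W_t\,d\PP_b/Z^{(k)}_t(b)$ does not
converge weakly to the GOE law.}
\medskip

Thus the interaction enters the limit only through the amplitude $V$. By
(ii), every subsystem of an unbound system is unbound. Moreover, decay of
the partition functions of all subsystems, at any rate whatsoever, already
forces the sharp formulas (\ref{local})--(\ref{GOE}).

We start the proof with the free motion between contacts. Let $\tau_0=0$,
and let $\tau=\tau_1<\tau_2<\cdots$ be the steps with a contact. They are
almost surely finite, because the difference of two walkers oscillates.
This and the other classical facts that we need are listed in
\cite{Facts}. Define
\[
Qf(x)=\E_x[f(S_1);\tau>1],\quad Jf(x)=\E_x[W_1f(S_1);\tau=1],\quad
Mf(x)=\E_x[W_\tau f(S_\tau)].
\]
Then $M=J+QM$ and $M^mf(x)=\E_x[W_{\tau_m}f(S_{\tau_m})]$. Put
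$\delta=1+d$ and $A_m=\sum_{s=1}^{\tau_m}(1+\max_i|\xi_s^i|)$. Fix an upper
bound $\bar w\ge1$ for $w$, and fix $0<\gamma<\min(1,\alpha-2)$.

\medskip
\noindent{\bf Lemma 1.} {\it We have
\begin{equation}
\E_xH(S_\tau)\le CH(x)\delta(x)^{-\gamma}.
\label{exc}
\end{equation}
For $G=1$ and for $G=H$ there is a translation-invariant $g\asymp G$ with
$Qg\le g$, and
\begin{align}
&\lim_{D\to\infty}\ \sup_x\ \E_x[G(S_\tau);d(S_\tau)>D]/G(x)=0,
\label{over}\\
&\lim_{N\to\infty}\ \sup_{d(x)\le D}\E_x[G(S_{\tau_m});A_m>N]/G(x)=0
\quad\text{for all finite $m,D$}.
\label{tight}
\end{align}
For $G=H$, {\rm(\ref{tight})} also holds with $D=\infty$.}
\medskip

We construct a supermartingale from a shifted Vandermonde determinant.
Related constructions appear in \cite{DFW24,DW24}. Let
$X_i=\xi_1^i-\mu$. For $z\in\R^n$,
\begin{equation}
H(z+X)\le H(z)\prod_i\big(1+|X_i|/\delta(z)\big)^{n-1}.
\label{prod}
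\end{equation}
By independence and (\ref{moment}), it follows that for each $\theta>0$
\begin{equation}
\E[H(z+X);\max_i|X_i|>\theta\delta(z)]\le C_\theta H(z)\delta(z)^{-\alpha}.
\label{big}
\end{equation}

Let $\iota=(1,2,\dots,n)$. On $\Wy$ put
\[
q=\frac{\partial_\iota\Delta}{\Delta}=\sum_{i<j}\frac{j-i}{z_{ij}}
\asymp\frac1d,\qquad \Phi=\Delta\,q^\gamma .
\]
The functions $\Delta$ and $\Delta q$ are harmonic, and
$|\partial_\iota q|\ge d^{-2}$. Therefore
\[
\nabla^2\Phi=-\gamma(1-\gamma)\Delta\,q^{\gamma-2}|\nabla q|^2
\le-c\Delta\,d^{-2-\gamma}.
\]
The derivatives of $\Phi$ of order $j$ are $O(\Delta\,d^{-j-\gamma})$. Let
$d=d(z)\ge1$ and ${\cal G}=\{\max_i|X_i|\le d/8\}$. On ${\cal G}$, each
difference $z_{ij}$ changes by at most a quarter of its value along the
segment from $z$ to $z+X$. Taylor's formula gives
\[
\E[\Phi(z+X);{\cal G}]=\Phi(z)+\tfrac12\sigma^2\nabla^2\Phi(z)
+O\big(\Delta(z)d^{-\gamma-\min(\alpha,3)}\big).
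\]
Also $\E\Delta(z+X)=\det\big(\E(z_i+X_i)^{j-1}\big)=\Delta(z)$ by column
operations \cite{KOR02}. Hence (\ref{big}) gives
$\E|\Delta(z+X)|\le\Delta(z)(1+Cd^{-\alpha})$.

For $x\in\Z^n$ set $z=x^\uparrow+\ell\iota$, $\phi(x)=\Phi(z)$ and
$g(x)=\Delta(z)+\Phi(z)$, where $\ell\ge1$. Note that $d(z)=d(x)+\ell$. To
estimate $Q\phi$ and $Qg$ we may take $x\in\Omega$. On $\{\tau>1\}$ the
order is preserved, so $\phi(S_1)=\Phi(z+X)\le CH(z+X)$, and (\ref{big})
controls the contribution of ${\cal G}^c$. All error terms are
$o(\Delta(z)d(z)^{-2-\gamma})$ as $d(z)\to\infty$. For a large fixed $\ell$
we obtain
\begin{equation}
Qg\le g\asymp H,\qquad \phi\asymp H\delta^{-\gamma},\qquad
\phi-Q\phi\ge cH\delta^{-2-\gamma}.
\label{lyap}
\end{equation}
For $G=1$ we take $g=1$.

If $d(x)\ge2R+1$, a contact in the first step requires
$\max_i|X_i|\ge\delta(x)/4$. So (\ref{prod}) and (\ref{big}) give, for
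every $x$,
\[
\E_x[H(S_1);\tau=1]\le CH(x)\delta(x)^{-\alpha}\le C(\phi-Q\phi)(x).
\]
Applying $\sum_{t\ge0}Q^t$ yields $\E_xH(S_\tau)\le C\phi(x)$, which is
(\ref{exc}).

For $D\ge1$, (\ref{lyap}) gives
$\phi\le CD^{-\gamma}g+CD^2(\phi-Q\phi)$. Apply $Q^s$ and average over
$0\le s<t$. Since $Q^s\phi$ decreases in $s$,
\[
\E_x[H(S_\tau);\tau>t]\le CQ^t\phi(x)\le C(D^{-\gamma}+D^2/t)H(x).
\]
With $D=t^{1/4}$ this is $o(1)H(x)$. On $\{\tau\le t\}$, the ratio
$H(S_\tau)/H(x)$ is at most the integrable variable
$\prod_{s\le t}\prod_i(1+|\xi_s^i|)^{n-1}$, and
$A_1\le\sum_{s\le t}(1+\max_i|\xi^i_s|)$. Neither bound depends on $x$.
This proves (\ref{tight}) for $m=1$, $G=H$ and $D=\infty$. For $m=1$ and
$G=1$, it follows from the oscillation of the closest pair.

For larger $m$, split according to whether $A_1>N_1$. The part with
$A_1>N_1$ is small for large $N_1$, by the case $m=1$ and the bound
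$\E_xG(S_\tau)\le CG(x)$. On the other part $d(S_\tau)\le D+2N_1$, and we
use the strong Markov property and induction on $m$.

For $G=H$, (\ref{over}) follows from (\ref{exc}) when $d(x)$ is large, and
from (\ref{tight}) otherwise. Let $G=1$. If $d(x)\le R$, then $\tau=1$ and
the claim is clear. Otherwise $d(S_\tau)$ is at most $R$ plus the largest
of the overshoots of the $p$ difference walks at their first contacts.
These overshoots are tight, uniformly in $x$ \cite{Facts}. Lemma 1 is
proved.

Next we sum over the contacts. Say that property $(P_k)$ holds if there are
$\epsilon>0$ and, for each of $G=1$ and $G=H$, a function $h\asymp G$ on
$\Z^k$ such that $W_te^{\epsilon L_t}h(S_t)$ is a supermartingale for the
system of $k$ walkers. Property $(P_1)$ is trivial. The next lemma reduces
$(P_n)$ to a finite matrix. Splitting a wide configuration into subsystems
is the idea behind the Hunziker--van Winter--Zhislin theorem \cite{RS78},
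and the finite matrix plays the role of Fisher's necklace sum
\cite{Fis84}. In this lemma and in the proof of (A), the kernel $M$ acts on
configurations modulo translation by $\Z\one$.

\medskip
\noindent{\bf Lemma 2.} {\it Assume $(P_k)$ for all $k<n$. There is $r_0$
such that, for the finite set $B=\{r\le r_0\}$, the kernel
$U=\sum_{j\ge0}(M1_{B^c})^j$ satisfies $UG\le CG$ for $G=1$ and $G=H$. Let
$\rho$ be the spectral radius of the finite matrix $F=1_BUM1_B$.

If $\rho<1$, then $(P_n)$ holds. If $\rho\ge1$, there are $b,b'\in B$ with
$\inf_tZ_t(b)>0$ and $\sum_mM^m(b',b')=\infty$.}
\medskip

We first claim that there are $C_0$ and $\epsilon>0$ such that, for all $m$
and $D$,
\begin{equation}
M^mG(x)\le C_0e^{-\epsilon m}G(x)\quad
\text{if $d(x)\le D$ and $r(x)>r_0(m,D)$}.
\label{far}
\end{equation}
By (\ref{tight}) and $W_{\tau_m}\le\bar w^m$, we can choose $N$ so that
$\{A_m>N\}$ contributes at most $e^{-\epsilon m}G(x)$. Divide the walkers
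into two groups at the largest gap, whose length is at least $r(x)/n$. If
$r(x)$ is large and $A_m\le N$, the groups have no mutual contact up to
time $\tau_m$. Then $W_{\tau_m}$ factorizes, and the contact counts of the
groups add up to at least $m$. Also, the product of the factors of $H$ that
join the groups is at most doubled. The product of the two independent
nonnegative supermartingales of the groups is a supermartingale. Optional
stopping at $\tau_m$ proves (\ref{far}).

For a nonnegative kernel $T$ put $\|T\|=\sup_xTG(x)/G(x)$. This norm is
submultiplicative, and $\|M\|<\infty$ by Lemma 1. For $r_0\ge r_0(m,D)$,
\[
\|(M1_{B^c})^{m+1}\|\le\|M1_{B^c}M^m\|
\le C_0e^{-\epsilon m}\|M\|+\|M1_{\{d>D\}}\|\,\|M\|^m .
\]
Choose first $m$, and then $D$ by (\ref{over}), so that the right side is
at most $1/2$ for both choices of $G$. Then $\|U\|<\infty$.

Suppose that $\rho<1$. Decomposition according to the visits to $B$ gives
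\[
\sum_{m\ge0}M^m=U+UM1_B\sum_{i\ge0}F^i\,1_BU .
\]
So $f=\sum_mM^mG$ satisfies $G\le f\le CG$. Since $Mf=f-G\le(1-1/C)f$, the
norms $\|M^m\|$ decay exponentially. For small $\epsilon>0$, the function
$h=\sum_{m\ge0}e^{\epsilon m}M^mg$ is therefore comparable to $G$, where
$g$ comes from Lemma 1. From $h=g+e^\epsilon Mh$ and $M=J+QM$ we get
\[
Qh+e^\epsilon Jh=Qg+e^\epsilon Mh\le h,
\]
which is $(P_n)$.

Suppose that $\rho\ge1$. Take a Perron vector $\nu\ge0$ of $F$, extended by
zero outside $B$, and a point $b$ with $\nu(b)>0$. The function $h=UM\nu$
is bounded and equals $\rho\nu$ on $B$. Moreover $h=Mf$, where
$f=\nu+1_{B^c}h\le h$. Hence $h=Jf+Qh\le(J+Q)h$, and iteration gives
$Z_t(b)\ge h(b)/\sup h>0$.

Finally, $\det(1-zF)^{-1}=\exp\sum_{i\ge1}z^i\,{\rm tr}F^i/i$ diverges as
$z\uparrow1/\rho\le1$. So for some $b'\in B$ we have
$\sum_{m\ge1}M^m(b',b')=\sum_{i\ge1}F^i(b',b')=\infty$. Lemma 2 is proved.

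We can now prove (A). Let $(P)$ mean that $(P_k)$ holds for all $k\le n$.
Clearly $(P)$ implies (i). It also implies (ii), because
$Z^{(k)}_t(x)\le\bar w^m\PP_x(L_t\le m)+Ce^{-\epsilon m}$ and
$L_t\to\infty$.

If $(P)$ fails, apply Lemma 2 to the smallest $k$ for which $(P_k)$ fails.
Then $\rho\ge1$, so (ii) fails. To see that (i) fails, fix $\epsilon>0$ and
include the factor $e^{\epsilon L_t}$ in the weight of a path. There is
$m\ge1$ with $e^{\epsilon m}M^m(b',b')>1$. Hence some finite family of
paths from $b'$ to its translates, each ending at its $m$th contact, has
total weight greater than one. The $j$-fold concatenations of these paths
are distinct. Their total weight grows exponentially in $j$, while the pair
consisting of duration and displacement takes $O(j^2)$ values. So there are
$t_0$, $u$ and a finite family of $t_0$-step paths from $b'$ to $b'+u\one$
with total weight $\Lambda>1$.

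Repeating these blocks keeps the $k$ walkers within a bounded distance of a
line of slope $u/t_0$. Start the other $n-k$ walkers far to the right if
$u/t_0\le\mu$, and far to the left otherwise. Confine them to
well-separated strips of width $D$ and slope $\mu$. By Donsker's theorem,
applied to successive time intervals of length $D^2$, confinement up to
time $t$ has probability at least $c\,e^{-Ct/D^2}$ for large $D$. Once
$C/D^2<t_0^{-1}\log\Lambda$, the total weight grows exponentially, and (i)
fails. Thus (i), (ii) and $(P)$ are equivalent.

We record one more consequence. The {\it reversed model} has steps $-\xi$
and factors $w_k(y,x)$, and reversing a path preserves its weight and its
number of contacts. If $(P)$ fails, the reversed blocks show that (i) fails
for the reversed model. By symmetry, a model is unbound if and only if its
reversal is.

We turn to (B), and assume that the system is unbound. For $G=1$ and $G=H$,
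property $(P_n)$ gives
\begin{equation}
\E_x[W_te^{\epsilon L_t}G(S_t)]\le CG(x),\qquad
M^mG\le Ce^{-\epsilon m}G.
\label{super}
\end{equation}
A contact between $i$ and $j$ in step $s$ requires
$|S^i_{s-1}-S^j_{s-1}|\le R+|\xi_s^i-\xi_s^j|$. This event has probability
at most $Cs^{-1/2}$. Hence, for fixed $N$,
\begin{equation}
\sup_x\PP_x(t-N<\tau\le t)\to0.
\label{late}
\end{equation}
Splitting according to whether $L_t>m$, we find
\[
\E_x[W_t;\tau\le t]\le Ce^{-\epsilon m}
+\bar w^m\big\{\PP_x(\tau_{m+1}-\tau>N)+\PP_x(t-N<\tau\le t)\big\}.
\]
By (\ref{over}) and (\ref{tight}), $\tau_{m+1}-\tau$ is tight uniformly in
$x$. Letting $t$, $N$ and $m$ tend to infinity in this order gives
\begin{equation}
\sup_x\E_x[W_t;\tau\le t]\to0.
\label{kill}
\end{equation}
In this sense a contact eventually kills the path, even when it is
rewarded.

Write $t_1=\lfloor t/2\rfloor$ and $t_2=t-t_1$. For $\eta>0$, (\ref{kill})
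and the local limit theorem give
$\sup_z\E_z[W_{t_2};d(S_{t_2})<\eta\sqrt t]\le C\eta+o(1)$. On
$\{d(S_t)\ge\eta\sqrt t\}$ we have $H(S_t)\ge(\eta\sqrt t)^p$. By
(\ref{super}) and the Markov property,
\[
Z_t(x)\le C(\eta\sqrt t)^{-p}H(x)+(C\eta+o(1))Z_{t_1}(x).
\]
For a small fixed $\eta$, the finite quantity
$f(t)=t^{p/2}\sup_xZ_t(x)/H(x)$ thus satisfies $f(t)\le C+f(t_1)/2$ for
large $t$. Consequently
\begin{equation}
Z_t(x)\le CH(x)\,t^{-p/2}.
\label{upper}
\end{equation}

We now compare $Z_t$ with the Karlin--McGregor determinant
${\cal D}_t(x,y)=\det\big(\PP(x_j+\xi^1_1+\dots+\xi_t^1=y_i)\big)$. Time
reversal is used to reach a local estimate, as in \cite{DW15}.

\medskip
\noindent{\bf Lemma 3.} {\it For an unbound system, the matrix
${\cal E}_t=Z_t-{\cal D}_t$ on $\Omega\times\Omega$ satisfies}
\[
\sup_x\sum_y|{\cal E}_t(x,y)|\to0,\qquad
\sup_{x,y}|{\cal E}_t(x,y)|=o(t^{-n/2}).
\]

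To prove this, expand the determinant over permutations. Only the identity
contributes on $\{\tau>t\}$. The strong Markov property then gives the
identity of Eichelsbacher and K\"onig \cite{EK08},
\[
{\cal D}_t(x,y)-Q^t(x,y)=\E_x[{\cal D}_{t-\tau}(S_\tau,y);\tau\le t].
\]
We always have $\sum_{y\in\Omega}|{\cal D}_s(z,y)|\le1$. Subtracting one
column from another shows that this sum is also at most the $\ell^1$
distance between the time-$s$ laws of the two closest walkers. So it tends
to zero as $s\to\infty$, uniformly on $\{d(z)\le D\}$ \cite{Facts}. By
(\ref{over}) and (\ref{late}), the absolute row sums of ${\cal D}_t-Q^t$
tend to zero uniformly. Those of $Z_t-Q^t$ do so by (\ref{kill}). This is
the first assertion.

The transpose of ${\cal D}_t-Q^t$ is the corresponding matrix of the
reversed model. The column sums of $Z_t-Q^t$ are at most $n!$ times the
supremum in (\ref{kill}) for the reversed model. So the absolute column
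sums of ${\cal E}_t$ also tend to zero uniformly.

Both $Z_t$ and ${\cal D}_t$ are semigroups on $\Omega$, the first by
invariance under relabelling and the second by the Cauchy--Binet formula.
Thus ${\cal E}_t={\cal E}_{t_1}Z_{t_2}+{\cal D}_{t_1}{\cal E}_{t_2}$. Since
$|{\cal D}_t|\le Ct^{-n/2}$, the finite quantity
$e(t)=t^{n/2}\sup|{\cal E}_t|$ satisfies $e(t)\le o(1)(1+e(t_2))$. It is
therefore bounded, and then it tends to zero. Lemma 3 is proved.

Lemma 3 is not precise enough when the walkers start close together. For
that case we use smooth antisymmetric test functions. Let $\|\psi\|_j$ be
the largest supremum norm of the derivatives of $\psi$ of orders
$0,\dots,j$. If $\psi$ is smooth and antisymmetric on $\R^n$, then
$\psi/\Delta$ is smooth and
\begin{equation}
\|\psi/\Delta\|_j\le C\|\psi\|_{p+j},\qquad j=0,1.
\label{divide}
\end{equation}
Indeed, suppose that $f$ vanishes on the kernel of a linear form $l$, and
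that $l(e)=1$. Then $f(u)/l(u)=\int_0^1\partial_ef(u-s\,l(u)e)\,ds$. Apply
this successively to the $p$ forms $u_{ij}$. By continuity, each quotient
still vanishes on the remaining hyperplanes. Below, $\varphi_n$ is the
standard normal density on $\R^n$.

\medskip
\noindent{\bf Lemma 4.} {\it For an unbound system, the limit $V$ exists
and satisfies {\rm(\ref{Vbound})}. Uniformly in $x$ and in smooth
antisymmetric $\psi$ with $\|\psi\|_{p+1}\le1$,}
\[
a^p\,\E_x[W_t\psi(\hat S_t)]
=V(x)\,\frac{\psi*\varphi_n}{\Delta}(\hat x)+o(1)H(x).
\]

The process $\Theta_s=W_s\sgn\Delta(S_s)$ changes only at contacts. For any
martingale $(Y_s)_{s\le t}$, summation by parts therefore gives
\begin{equation}
\E_x[\Theta_tY_t]=\Theta_0Y_0+\sum_{m\ge1}
\E_x[(\Theta_{\tau_m}-\Theta_{\tau_m-1})Y_{\tau_m};\tau_m\le t].
\label{parts}
\end{equation}
Put $\zeta_m=(\Theta_{\tau_m}-\Theta_{\tau_m-1})\Delta(S_{\tau_m})$, so
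that $|\zeta_m|\le2\bar w\,W_{\tau_{m-1}}H(S_{\tau_m})$. We have
\begin{equation}
\E_x|\zeta_m|\le Ce^{-\epsilon m}H(x)\delta(x)^{-\gamma}.
\label{zeta}
\end{equation}
For $m=1$ this follows from (\ref{exc}). For $m\ge2$, use
$\E_x|\zeta_m|\le CM^{m-1}H(x)\le Ce^{-\epsilon m}MH(x)$ and then
(\ref{exc}). Taking $Y_s=\Delta(S_s)$ in (\ref{parts}) shows that
\begin{equation}
V(x)=|\Delta(x)|+\sum_{m\ge1}\E_x\zeta_m
\label{series}
\end{equation}
exists and satisfies (\ref{Vbound}).

For fixed $t$, put $\psi_s(u)=\E_0\,\psi(u+(S_s-\mu s\one)/a)$. This
function is antisymmetric, and $\|\psi_s\|_{p+1}\le1$. By (\ref{divide}),
$\chi_s=\psi_s/\Delta$ satisfies $\|\chi_s\|_1\le C$. For each fixed $j$,
the central limit theorem in the bounded Lipschitz metric gives
$\|\psi_{t-j}-\psi*\varphi_n\|_p\to0$, uniformly in $\psi$. Hence
$\chi_{t-j}$ converges uniformly to $\chi=(\psi*\varphi_n)/\Delta$.

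Apply (\ref{parts}) to the martingale
$Y_s=a^p\psi_{t-s}((S_s-\mu s\one)/a)$. The result is
\[
a^p\,\E_x[W_t\psi(\hat S_t)]=|\Delta(x)|\chi_t(\hat x)+\sum_{m\ge1}
\E_x\Big[\zeta_m\,\chi_{t-\tau_m}\Big(\frac{S_{\tau_m}-\mu\tau_m\one}{a}\Big);
\tau_m\le t\Big].
\]
By (\ref{zeta}), and by (\ref{tight}) with $G=H$ and $D=\infty$, we may
restrict this sum and (\ref{series}) to $m\le m_0$ and $A_m\le N$. The
error is an arbitrarily small multiple of $H(x)$, uniformly in $x$, $t$ and
$\psi$. On the remaining events, $\tau_m\le t$ for large $t$, and the
factor multiplying $\zeta_m$ equals $\chi(\hat x)+o(1)$ uniformly.
Comparison with (\ref{series}) proves Lemma 4.

To obtain (\ref{local}), put $a_1=\sigma\sqrt{t_1}$,
$\lambda=\sqrt{t_2/t_1}$, $v=(y-\mu t\one)/a_1$ and
\[
\psi^v(u)=\det\big(\lambda^{-1}\varphi((v_i-u_j)/\lambda)\big).
\]
These functions are antisymmetric in $u$, and $\|\psi^v\|_{p+1}\le C$. By
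Lemma 3 and the local limit theorem,
$a_1^nZ_{t_2}(z,y)=\psi^v((z-\mu t_1\one)/a_1)+o(1)$ uniformly in
$z,y\in\Omega$. The semigroup property, (\ref{upper}) and Lemma 4 at time
$t_1$ give
\[
a_1^{p+n}Z_t(x,y)=V(x)\,\frac{\psi^v*\varphi_n}{\Delta}(x/a_1)+o(1)H(x).
\]
Convolving the Gaussian entries shows that the quotient equals
$(a_1/a)^{p+n}{\cal K}(\hat x,\hat y)$. This proves (\ref{local}).

For (\ref{total}), use instead $\psi=\int_\Wy\psi^v\,dv$. This is the
convolution of $\sgn\Delta$ with a Gaussian density of variance
$\lambda^2$, so again $\|\psi\|_{p+1}\le C$. The first assertion of Lemma 3
and the central limit theorem give, uniformly in $z\in\Omega$,
\[
Z_{t_2}(z)=\E_z\sgn\Delta(S_{t_2})+o(1)=\psi((z-\mu t_1\one)/a_1)+o(1).
\]
Now (\ref{total}) follows from (\ref{upper}) and Lemma 4 in the same way.

We next determine where $V$ is positive. By (\ref{Vbound}), $V\ge cH$ on
$\{d\ge D_0\}$ for some integer $D_0$. By Fatou's lemma,
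$V(x)\ge\E_x[W_sV(S_s)]$. Suppose that $d(x)>R$, and fix two possible step
values. For each gap in turn, make $D_0$ steps in which the walkers above
that gap take the larger value and the others take the smaller one. This
path has probability at least $c$, has no contact, does not decrease $H$,
and ends in $\{d\ge D_0\}$. Thus $V\ge cH$ on $\{d>R\}$, and $V(x)>0$ for
every separable $x$. If $x$ is not separable, then $L_t=t$ on all paths of
positive weight, and (\ref{super}) gives $V(x)=0$.

The two limits of \cite{KT01} are special cases of (\ref{local}). First let
$\hat x\to u\in\Wy$ and $\hat y\to v$. Then $V(x)\sim a^p\Delta(u)$, so
$a^nZ_t(x,y)\to\det\varphi(v_i-u_j)$. If the $u_i$ are nonnegative
integers, this limit is
\[
(2\pi)^{-n/2}e^{-(|u|^2+|v|^2)/2}\,s_\kappa(e^{v_1},\dots,e^{v_n})
\prod_{i<j}(e^{v_j}-e^{v_i}),
\]
where $s_\kappa$ is the Schur function \cite{Mac95} of the partition
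$\kappa_i=u_{n-i+1}-(n-i)$.

Second, let $\hat x\to0$. By (\ref{divide}), ${\cal K}(u,v)$ is Lipschitz
in $u$, uniformly in $v$. Expansion of $\det(e^{u_jv_i})$ and Mehta's
integral \cite{Meh91} give
\[
{\cal K}(0,v)=\frac{\Delta(v)\varphi_n(v)}{\prod_{i=1}^n(i-1)!},\qquad
{\cal N}(0)=\prod_{i=1}^n\frac{\Gamma(i/2)}{\sqrt\pi\,(i-1)!}.
\]
Their ratio is $\goe(v)$. In both cases covered by (\ref{GOE}), $V(x)/H(x)$
is bounded away from zero. So (\ref{GOE}) follows from (\ref{local}) and
(\ref{total}), and (B) is proved. By Scheff\'e's lemma, (\ref{GOE}) implies
weak convergence to the GOE law.

It remains to prove (C). Take the smallest $k$ for which $(P_k)$ fails, and
rename it $n$. Let $B$ and $b$ be as in Lemma 2, so that
$\inf_tZ_t(b)>0$. Define a modified model, denoted by primes, by giving the
factor zero to each contact step that ends in $B$. This is a model of our
type with range $\max(R,r_0)$, because for that range all $n$ walkers form
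one cluster in any step ending in $B$. Its smaller subsystems are
unchanged. In terms of the original contact times,
\[
Z'_t(x)=\sum_{m\ge0}\E_x[W'_{\tau_m};\tau_m\le t<\tau_{m+1}].
\]
The $m$th term tends to zero and is at most $(M1_{B^c})^m1(x)$, which is
summable in $m$. So $Z'_t(x)\to0$, and the modified model is unbound by
(ii).

Suppose that the GOE law holds for the original model started from $b$. Let
$\pi_j$ be the GOE probability of $\{d>j^{-1/2}\}$, and note that
$\pi_1<\pi_2$. Among paths of length $2t$, the event
$\{d(S_{2t})>\sigma\sqrt t\}$ has relative weight $\pi_2+o(1)$. Divide
these paths into two classes.

The first class has no contact step in $(t,2t]$ that ends in $B$. Its
evolution after time $t$ is given by $Z'_t$, which Lemma 3 allows us to
replace by ${\cal D}_t$. The Cauchy--Binet formula for Gaussian
determinants, in the limit where the starting point tends to zero, gives
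\[
\int_\Wy\goe(u)\det\varphi(v_i-u_j)\,du=2^{-(p+n)/2}\goe(v/\sqrt2).
\]
By the central limit theorem and the assumed GOE law at time $t$, this
class has total weight $(2^{-p/2}+o(1))Z_t(b)$. Within it, our event has
relative weight $\pi_2+o(1)$.

In the second class, decompose at the last contact step that ends in $B$.
What follows is a path of the modified model, of some length $s<t$, started
in the finite set $B$. For such a path our event has relative weight at
most $\pi_1+o(1)$, uniformly in $s$. For a separable start this follows
from (\ref{GOE}) when $s$ is large, and from tightness when $s$ is bounded.
For a start that is not separable, $d$ stays bounded and the event is
impossible for large $t$.

Since $\pi_1<\pi_2$, the second class carries a vanishing fraction of
$Z_{2t}(b)$. Hence $Z_{2t}(b)/Z_t(b)\to2^{-p/2}<1$, which contradicts
$\inf_tZ_t(b)>0$. The theorem is proved.

Finally we apply the theorem to the friendly walkers of \cite{TY03}. These
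are simple random walks, started on even sites, that may meet but not
cross. At each time, a site holding exactly $m\ge2$ walkers contributes a
factor $e^{\beta_m}$, and we allow any
$\beta=(\beta_2,\dots,\beta_n)\in\R^{n-1}$. Take $\xi$ uniform on
$\{0,1\}$, $R=0$, $\beta_0=\beta_1=0$ and
\[
w(x,y)=\prod_{z\in\Z}\binom{m_z(x)}{j_z}^{-1}e^{\beta_{m_z(y)}}.
\]
Here $m_z(x)$ walkers occupy the site $z$ in the configuration $x$, and
$j_z$ of them step up. This factor splits over clusters. The binomial
coefficients cancel the number of ways to label the steps, so
$2S_t^\uparrow-t\one$ has exactly the friendly walker weights.

Any two configurations are joined, up to translation, by a path of positive
weight. So every configuration is separable, and the free energy
$\Psi(\beta)=\limsup_t t^{-1}\log Z_t(x)$ does not depend on $x$. It is
nonnegative, since the vicious paths alone have polynomially small weight.
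The delocalized region is $\{\Psi=0\}$.

Let $\tilde L_t$ count the times $1\le s\le t$ with $d(S_s)=0$. Then
$\tilde L_t\le L_t\le2\tilde L_t+1$. Raising every $\beta_m$ by $2\epsilon$
therefore multiplies $W_t$ by at least $e^{\epsilon(L_t-1)}$. Changing each
$\beta_m$ by at most $\epsilon/n$ multiplies it by at most
$e^{\epsilon L_t}$. So (i) holds exactly in the interior of $\{\Psi=0\}$,
and we obtain the following.

\medskip
\noindent{\bf Corollary.} {\it For $n$ friendly walkers with $\beta$ in the
interior of $\{\Psi=0\}$, formulas {\rm(\ref{local})} and
{\rm(\ref{total})} hold, and {\rm(\ref{GOE})} holds for every fixed initial
configuration. The GOE law holds for all $2\le k\le n$ walkers and all
fixed initial configurations if and only if $\beta$ lies in this interior.}
\medskip

For example, the interior contains every $\beta$ with $e^{\beta_2}<4/3$ and
$e^{\beta_m}\le2^m/(m+1)$ for $m\ge3$ (compare \cite{TY03}). To check (ii),
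move each reward from the end of its step to the beginning, which changes
$Z_t$ by a bounded factor. The steps out of $x$ then have total weight
$\prod_z(m_z+1)2^{-m_z}e^{\beta_{m_z}}\le1$. They define a Markov chain
that is killed with probability at least $c$ whenever some site holds
exactly two walkers. A surviving chain has infinitely many collisions.
After each one it reaches such a configuration in one step with probability
at least $c$: only the top two walkers of a shared site, and all walkers
above them, step up. So the chain is killed almost surely. For
$e^{\beta_2}=4/3$ the chain of two walkers is never killed, so the strict
inequality is needed.

To summarize, the Schur function formula, Fisher's exponent and the GOE law
hold for a fixed number of walkers with bounded short-range weights
throughout the unbound phase. The last two require a separable initial
configuration, and the steps must have span one and satisfy (\ref{moment}).
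Outside this phase, the exponent and the GOE law fail for some subsystem.
We have not identified the limit laws that replace the GOE on the critical
surface. For two friendly walkers they are given in \cite{IY01}.

\end{document}
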